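# A Short Proof of Improved-Policy Evaluation for Particle MCTS

Claude

*Autonomous unpublished manuscript*

## Abstract

Particle Monte Carlo Tree Search (PMCTS), due to Oren et al., parallelizes tree search by backing up a weighted batch of trajectories. Its main theorem says that this backup consistently evaluates the intended policy, even after the weights are revised using the same batch. We give a shorter proof of the full theorem. Once the target is normalized at the node being evaluated, the numerator and denominator of the backup are convex combinations of sample means that do not depend on the target. One inequality then gives both consistency statements, with no bound on the revised weights and no lower bound on their total mass. The same inequality gives the $N^{-1/2}$ rate, uniformly over all reweightings.

## 1 Introduction

Monte Carlo Tree Search (MCTS) [1] can be viewed as approximate policy improvement: it forms a better policy from its current value estimates and then evaluates that policy by simulation [2]. Oren et al. [3] carry this view over to parallel search. Their algorithm, PMCTS, draws $N$ independent trajectories from a proposal policy and importance-weights them toward the improved policy. After evaluating the new leaves, it revises the weights in a step called *retrospective reweighting*. Their main theorem [3, Theorem 1, formally Theorem 4] identifies the value that each backup estimates.

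The textbook consistency theorem for importance sampling does not cover the retrospective step, for two reasons. (I) The target depends on the sample used to evaluate it. (II) The target changes with $N$ and need not converge.

The proof in [3] handles this by comparing unnormalized empirical and population sums. It bounds the correction factors from above, so that the differences of these sums vanish. It then bounds the population denominator from below, so that the sums can be divided. For the lower bound it locates a deepest node, shows that all of that node's actions are eventually expanded, and computes their corrected mass.

In this work we remove both estimates by normalizing the target *before* applying the law of large numbers. The population denominator is then exactly one, and the correction enters only through the coefficients of a convex combination. We recover the main theorem of [3] and its companion on accuracy [3, Theorem 5]. The consistency proof needs only first moments and applies to any nonnegative reweighting for which the target is defined.

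## 2 Background

We use the setting of [3]. Fix a search iteration $i$ and condition on everything before it. The model is exact and deterministic, action sets are finite, and rewards are bounded, with means $r(s,a)$. The horizon is finite or the discount satisfies $\gamma<1$.

The current search tree is finite, and its nodes are histories. A *trajectory* starts at the root and ends either at a terminal node or with a *frontier action*, meaning one not yet expanded. Let $\mathcal T$ be the finite set of trajectories. Every policy on the tree is continued by the prior policy $\pi_\theta$ beyond the frontier.

Fix a node $s$ of the tree. For a trajectory $\tau$ with $s_t=s$ and last action $a_T$, the expected return from $s$ is

$$
m(\tau)=\sum_{j=t}^{T}\gamma^{j-t}r(s_j,a_j)+\gamma^{T-t+1}V^{\pi_\theta}(s_{T+1}),
$$

where terminal states have value zero. Let $P_\mu(\tau\mid s)$ be the probability that a policy $\mu$ started at $s$ follows the rest of $\tau$. By total expectation,

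$$
V^\mu(s)=\sum_{\tau\ni s}P_\mu(\tau\mid s)\,m(\tau). \tag{1}
$$

### 2.1 Particle backups

Particle $n$ selects a trajectory $\tau^n$ and evaluates its leaf. Its return $X^n$ from $s$ is the expression for $m(\tau^n)$ with the leaf evaluation in place of $V^{\pi_\theta}$. Set $X^n=0$ if the particle misses $s$. Write $p$ and $\hat p$ for the trajectory laws of the improved policy $\pi_i$ and the proposal $\hat\pi_i$.

**Simple PMCTS:** Trajectories are drawn from $p$. The backup $\nu_N^{\mathrm S}$ is the average return of the $N(s)$ particles that visit $s$.

**PMCTS:** Trajectories are drawn from $\hat p$. Given a *correction* $d:\mathcal T\to[0,\infty)$, the backup is

$$
\nu_N(d)=\frac{\sum_{n\le N:\,s\in\tau^n}w^nX^n}{\sum_{n\le N:\,s\in\tau^n}w^n},
\qquad
w^n=\frac{p(\tau^n)\,d(\tau^n)}{\hat p(\tau^n)}. \tag{2}
$$

PMCTS may merge duplicate particles that share an evaluation by adding their weights. This changes neither sum in (2).

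**Retrospective reweighting:** Before this step, $d\equiv1$. Expanding the sampled frontier actions produces an updated policy $\pi_{i+1}^{(N)}$, which may depend on the whole batch. The correction becomes

$$
d_N(\tau)=
\begin{cases}
\pi_{i+1}^{(N)}(a_T\mid s_T)\,/\,\pi_i(a_T\mid s_T)&\text{if $\tau$ ends with a frontier action,}\\
1&\text{if $\tau$ ends at a terminal node.}
\end{cases} \tag{3}
$$

At nodes where nothing was expanded, we take $\pi_{i+1}^{(N)}=\pi_i$.

### 2.2 Target policies

Call $d$ *admissible* at $s$ if $Z(d)=\sum_{\tau\ni s}p(\tau)d(\tau)$ is positive. Let $\pi^d$ be the policy given by the conditional action probabilities of the trajectory law proportional to $p\,d$. For $d\equiv1$ this is $\pi_i$. For $d=d_N$ it is, by definition, the retrospective target $\pi^{\mathrm{ret}}_{i,N}$ of [3]. The chain rule for conditional probabilities gives

$$
P_{\pi^d}(\tau\mid s)=\frac{p(\tau)d(\tau)}{Z(d)}=:\lambda(\tau),\qquad \tau\ni s. \tag{4}
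$$

## 3 Normalizing the Target First

We rewrite the backup so that the sample and the target appear separately. Let $U$ be the set of trajectories through $s$ with $p(\tau)>0$. The proposal is assumed to be positive on $U$. For $\tau\in U$, define

$$
A_N(\tau)=\frac1N\sum_{n=1}^N\frac{\mathbf 1\{\tau^n=\tau\}}{\hat p(\tau)}\,X^n,
\qquad
B_N(\tau)=\frac1N\sum_{n=1}^N\frac{\mathbf 1\{\tau^n=\tau\}}{\hat p(\tau)}. \tag{5}
$$

Divide both sums in (2) by $NZ(d)$ and group the particles by trajectory. Together with (1) and (4), this gives

$$
\nu_N(d)=\frac{\sum_{\tau\in U}\lambda(\tau)A_N(\tau)}{\sum_{\tau\in U}\lambda(\tau)B_N(\tau)},
\qquad
V^{\pi^d}(s)=\sum_{\tau\in U}\lambda(\tau)\,m(\tau). \tag{6}
$$

These identities hold for every realized batch and every admissible $d$, however $d$ was chosen. The correction appears only in the probability vector $\lambda$.

## 4 Theoretical Analysis

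We draw two results from (6). The first is the main theorem of [3], and the second is its accuracy theorem with an explicit constant. Both assume independent particles and unbiased, finite-variance leaf evaluations.

**Theorem 1 (Improved-policy evaluation (informal)).** *The Simple PMCTS backup is unbiased for $V^{\pi_i}$. The PMCTS backup is consistent for $V^{\pi^d}$, uniformly over admissible corrections $d$. In particular, it is consistent both before and after retrospective reweighting.*

*Intuition.* The finitely many sample means in (5) satisfy $A_N\to m$ and $B_N\to1$. A convex combination of errors is no larger than the largest of them, even when its coefficients are chosen after seeing the errors. So the ratio in (6) equals $(V^{\pi^d}(s)+o(1))/(1+o(1))$.

**Theorem 2 (Evaluation accuracy (informal)).** *With one particle and a common selection policy, both algorithms reduce to MCTS. With $N$ particles, their errors are $O_{\mathbb P}(N^{-1/2})$, with a constant that does not depend on the correction.*

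*Intuition.* Each sample mean in (5) has variance $O(1/N)$, and none of them involves $d$.

Appendix A contains the formal statements and complete proofs.

## 5 Related Work

The closest work is the proof of Oren et al. [3, Appendix D], the only earlier proof of these theorems that we know. We keep its grouping of particles by trajectory and its use of the strong law on each group. Our short arguments for Simple PMCTS and for $N=1$ are also essentially theirs. We remove (I) the separate treatment of the backups before and after reweighting, (II) the upper bound on $d_N$, and (III) the deepest-node lower bound on $Z(d_N)$. All that remains of (III) is a one-sentence check that $Z(d_N)\ne0$, which is needed for the target to be defined.

For a fixed target, consistency of self-normalized importance sampling is classical [4, Theorem 9.2], and dividing by the target's normalizer is a standard step [5, Section 2.3.1]. Li et al. [6] treat whole trajectories as the arms of a finite bandit, as we do.

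That a uniform law of large numbers passes to convex hulls is a standard fact about empirical processes [7]. In off-policy evaluation, Zhu and Kveton [8] use convex combinations to control an unnormalized importance estimator over all policies. Yin et al. [9] obtain uniformity by applying concentration only to policy-independent quantities. A related principle from filtering is that reweighting two measures by a common positive function preserves their Hilbert projective distance; see [10] for this metric and its history. Our contribution is to observe that these familiar ideas make the estimates on the retrospective correction unnecessary. Our proofs invoke no result from [3–10].

## 6 Conclusions and Future Work

We proved the policy-evaluation theorem for PMCTS from one identity and the strong law of large numbers. Because the argument is uniform in the correction, it also covers other reweighting rules. For example, let $\pi'$ be any full-support tree policy computed from the batch, with trajectory law $p'$. Taking $d=p'/p$ corrects every action along a trajectory and consistently evaluates $\pi'$ itself.

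The constant in our rate can grow exponentially with the depth of the tree, and sharper constants for the particular correction (3) would be useful. We have not treated shared noisy evaluations, which are the subject of a separate result under different assumptions [3, Theorem 6].

## Appendix A: Formal Theoretical Analysis

### A.1 Improved-policy evaluation

In the setting of Section 2, we make the assumptions of [3, Theorem 4].

**(A1) Policies.** The tree, $\pi_i$ and $\hat\pi_i$ do not vary with $N$. The policy $\pi_i$ is positive on the searched actions, that is, those occurring in $\mathcal T$. The proposal $\hat\pi_i$ is positive wherever $\pi_i$ is.

**(A2) Particles.** The batch consists of the first $N$ terms of an i.i.d. sequence of trajectories with their leaf evaluations. There is no resampling, and each sampled frontier action is expanded. Given the trajectory, the evaluation has mean $V^{\pi_\theta}(s_{T+1})$ and a finite second moment. An exact deterministic evaluation shared between particles is a special case.

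**Theorem 3 (Improved-policy evaluation (formal)).** *Assume (A1) and (A2). Let $s$ be a node of the tree that $\pi_i$ reaches with positive probability. Then:*

1. *$\mathbb E[\nu_N^{\mathrm S}\mid N(s)=k]=V^{\pi_i}(s)$ for every $k\ge1$ with $\mathbb P(N(s)=k)>0$.*
2. *Almost surely, for all large $N$ the backup $\nu_N(d)$ is defined for every admissible $d$, and*
$$
\sup_{d\ \mathrm{admissible}}\big|\nu_N(d)-V^{\pi^d}(s)\big|\longrightarrow0.
$$
*In particular, $\nu_N(1)\to V^{\pi_i}(s)$ and $\nu_N(d_N)-V^{\pi^{\mathrm{ret}}_{i,N}}(s)\to0$ almost surely.*
3. *Both $\nu_N(1)$ and $\nu_N(d_N)$ can be biased for every finite $N$.*

*Proof.* **Part 1.** Condition on which particles visit $s$. The visitors continue from $s$ independently under $\pi_i$. By (A2) and (1), each of their returns has mean $V^{\pi_i}(s)$, and so does their average. Now average over the visitor sets of size $k$.

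**Part 2.** For $\tau\in U$, the quantities $A_N(\tau)$ and $B_N(\tau)$ in (5) are averages of i.i.d. integrable variables with means $m(\tau)$ and $1$. Since $U$ is finite, the strong law gives

$$
\varepsilon_N:=\max_{\tau\in U}\max\big\{|A_N(\tau)-m(\tau)|,\ |B_N(\tau)-1|\big\}\longrightarrow0\quad\text{almost surely.}
$$

Because $\lambda$ is a probability vector, (6) reads

$$
\nu_N(d)=\frac{V^{\pi^d}(s)+e}{1+e'}\qquad\text{with } |e|,|e'|\le\varepsilon_N,
$$

and $|V^{\pi^d}(s)|\le L:=\max_{\tau\in U}|m(\tau)|$. Whenever $\varepsilon_N<1$, the denominator is therefore positive and

$$
\big|\nu_N(d)-V^{\pi^d}(s)\big|
=\frac{|e-e'\,V^{\pi^d}(s)|}{1+e'}
\le\frac{(1+L)\,\varepsilon_N}{1-\varepsilon_N}. \tag{7}
$$

The right side does not involve $d$, which proves the uniform limit. The correction $d\equiv1$ is admissible because $\pi_i$ reaches $s$. So is $d_N$: following actions of positive $\pi_{i+1}^{(N)}$-probability from $s$ yields a trajectory with $p(\tau)d_N(\tau)>0$.

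**Part 3.** Let the root have two actions, with rewards $1$ and $0$, leading to terminal nodes already in the tree. Then $d_N\equiv1$. Take $\pi_i=(8/9,1/9)$ and $\hat\pi_i=(4/5,1/5)$. If a fraction $F$ of the particles takes the first action, both backups equal $2F/(1+F)$. This function is strictly concave, and $F$ is nonconstant with mean $4/5$. By Jensen's inequality, the expected backup is strictly less than $8/9$, the value of the root. ∎

*Remarks.* (I) The proof uses only first moments. (II) Positivity of $\pi_i$ is used only to define $d_N$ and check its admissibility. The uniform limit holds unchanged if $\pi_i$ has zeros. (III) Since $B_N\to1$, every trajectory in $U$ is eventually sampled. The values assigned to $d_N$ on unsampled trajectories therefore do not affect the limits.

### A.2 Evaluation accuracy

A visited node with stored value $v$ and count $M$ absorbs a backup $\nu$ through

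$$
v\leftarrow v+\frac{c\,(\nu-v)}{M+c},\qquad M\leftarrow M+c.
$$

MCTS uses its single return and $c=1$. Simple PMCTS uses $c=N(s)$. PMCTS uses the effective sample size $c=1/\sum_n(\bar w^n)^2$, where $\bar w^n$ are the weights normalized at $s$ after any merging.

Let $\sigma^2(s)$ be the variance of a Simple PMCTS particle's return given that it visits $s$. For PMCTS, put

$$
K=\sum_{\tau\in U}\frac{1+\mathbb E[(X^1)^2\mid\tau^1=\tau]}{\hat p(\tau)}<\infty.
$$

**Theorem 4 (Evaluation accuracy (formal)).** *Under the assumptions of Theorem 3:*

1. *If $N=1$, $\hat\pi_i=\pi_i$ and the retrospective factor is positive, both algorithms perform the same selection, expansion and update as MCTS with selection policy $\pi_i$.*
2. *For Simple PMCTS, $\operatorname{Var}[\nu_N^{\mathrm S}\mid N(s)=k]=\sigma^2(s)/k$. Almost surely, $N(s)\to\infty$ and $\nu_N^{\mathrm S}\to V^{\pi_i}(s)$ at all reachable nodes simultaneously.*
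3. *Let $0<\delta<1$ and $N\ge4K/\delta$. With probability at least $1-\delta$, every admissible $d$ has a defined backup and*
$$
\big|\nu_N(d)-V^{\pi^d}(s)\big|\le2(1+L)\sqrt{\frac{K}{\delta N}}.
$$
*In particular, the PMCTS errors before and after retrospective reweighting are $O_{\mathbb P}(N^{-1/2})$.*

*Proof.* **Part 1.** All three algorithms draw and expand one trajectory from $p$. A single positive weight normalizes to one, so in each case $\nu=X^1$ and $c=1$.

**Part 2.** Given any visitor set of size $k$, the returns are i.i.d. with mean $V^{\pi_i}(s)$ and variance $\sigma^2(s)$. This gives the variance formula. By the strong law, $N(s)/N$ tends to the positive probability of reaching $s$. Convergence of $\nu_N^{\mathrm S}$ is Theorem 3 with $\hat p=p$ and $d\equiv1$. There are finitely many nodes, so these limits hold simultaneously.

**Part 3.** Bounding a maximum of squares by their sum gives

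$$
\mathbb E[\varepsilon_N^2]\le\sum_{\tau\in U}\big(\operatorname{Var}A_N(\tau)+\operatorname{Var}B_N(\tau)\big)\le\frac KN.
$$

By Markov's inequality, $\varepsilon_N\le\sqrt{K/(\delta N)}\le1/2$ with probability at least $1-\delta$. Substituting this into (7) proves the claim. ∎
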